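# The Expxorcist at the Minimax Rate: Nonparametric Graphical Models Via Debiased Conditional Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

The Expxorcist of Suggala, Kolar and Ravikumar is a graphical model whose sufficient statistics are unknown functions. With $n$ samples, $p$ nodes and degree $d$, its existing guarantee bounds the squared error by $d^{13/5}(\log p/n)^{4/5}$. That guarantee is local and presupposes restricted strong convexity. For models of bounded $\ell_1$ width, we give a polynomial-time estimator that needs no curvature assumption and has squared error of order $(d/n)^{4/5}+d^2\log p/n$. We prove that this is the minimax rate when $p\ge d^3$, and we obtain the corresponding rate for every Sobolev order above $1/2$. The same estimator recovers the edge potentials at the optimal rate, in which the nonparametric cost is paid once per node and not once per edge.

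## 1 Introduction

Consider a random vector $X\in[0,1]^p$ whose conditional independence structure is described by a graph $G$ on $V=\{1,\dots,p\}$ with maximum degree at most $d$. We study how accurately the potentials of such a distribution can be estimated when neither the graph nor the sufficient statistics are known.

Much is understood when the sufficient statistics are *known*. Node-conditional exponential families were developed in [2]. For discrete models, [3, 4] showed that bounds on the interaction strength can replace assumptions on the Hessian of the loss. Guarantees of this kind for continuous variables appear in [5, 6], for finite-dimensional families. The semiparametric model of [7] allows unknown base measures, but keeps the interactions bilinear.

A second group of methods treats each edge potential as a general bivariate function, using kernels, series expansions or weighted score matching [8, 9, 10]. These methods do not exploit structure shared by the edges at a node. Minimax rates were recently obtained in [11] for a different model, with curve-valued nodes and bilinear interactions. For growing graphs, that work assumes bounded degree and irrepresentability.

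The Expxorcist [1] lies between these groups. Each node has one unknown function, and each edge potential is a multiple of the product of the functions at its endpoints. For functions of Sobolev order two, the main result of [1] (Theorem 2 with Corollaries 3 and 4) bounds the squared error of the node-conditional parameters by a multiple of
$$d^{13/5}\left(\frac{\log p}{n}\right)^{4/5}.\tag{1}$$
The bound concerns those stationary points of a non-convex objective that are already near the truth. It assumes restricted strong convexity and a condition on the population gradient, a limitation also noted in [5]. We know of no later improvement of (1), and of no lower bound for this model.

We determine the minimax rate for the same parameters and the same loss over models of bounded width. Our estimator starts from a rough convex fit. A correction weighted by inverse conditional densities then reduces the bias to second order, so the rough fit suffices even though its own rate is slow.

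Several tools come from earlier work. The initial fit combines the ranking form of noise-contrastive estimation [12] with the double penalty of [13, 14], and its analysis uses the localization argument of [15]. One-step corrections are classical; see [16] for debiased inference in graphical models. Debiasing followed by smoothing was used for sparse additive models in [17], and our inverse weights are related to interaction screening [3]. Lemma 6 adapts a variance argument of [18]; related bounds for Ising models appear in [19]. One of our lower bounds adapts the sparse-mixture argument for linear functionals in [20].

## 2 Conditional Densities with Unknown Sufficient Statistics

Let $p\ge2$ and $d\ge1$. The pairwise Expxorcist density is
$$\mathbb P(x)\propto\exp\Big\{\sum_s\theta_sB_s(x_s)+\sum_{s<t}\theta_{st}B_s(x_s)B_t(x_t)+\sum_sC_s(x_s)\Big\}.\tag{2}$$
As in [1], the $C_s$ are known, and we normalize by $\int B_s=0$, $\int B_s^2=1$ and $\theta_s\ge0$. Put $\theta_{ts}=\theta_{st}$, $N(s)=\{t\neq s:\theta_{st}\ne0\}$ and $\eta_{st}=\theta_{st}B_s\otimes B_t$. The conditional density of $X_s$ given the other variables is
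$$q_s(x)\propto e^{C_s(x_s)+H_s(x)},\qquad H_s(x)=B_s(x_s)E_s(x),\qquad E_s(x)=\theta_s+\sum_{t\ne s}\theta_{st}B_t(x_t).$$
We call $\sigma_s=\mathbb E|E_s(X)|$ the *field strength* at $s$.

**Notation:** The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue $L^2$. Let $\phi_{2j-1}(x)=\sqrt2\cos 2\pi jx$ and $\phi_{2j}(x)=\sqrt2\sin2\pi jx$. For $f=\sum_{k\ge1}f_k\phi_k$ and $g=\sum_{k,l\ge1}g_{kl}\,\phi_k\otimes\phi_l$, define
$$\|f\|_{(\beta)}^2=\sum_kk^{2\beta}f_k^2,\qquad \|g\|_{(\beta)}^2=\sum_{k,l}(kl)^{2\beta}g_{kl}^2.$$
We always take $\beta>1/2$, so by Cauchy–Schwarz these norms dominate the supremum norm up to a constant. Set $\gamma=2\beta/(2\beta+1)$.

**Assumption 1.** *For every $s\in V$,*
$$|N(s)|\le d,\qquad \|B_s\|_{(\beta)}\le R,\qquad \|C_s\|_\infty\le W,\qquad \|\Theta_s\|_1:=\theta_s+\sum_{t\ne s}|\theta_{st}|\le W.$$

**Loss functions:** The parameters estimated in [1] at node $s$ are $f_{ss}=\theta_sB_s$ and $f_{st}=(\theta_{st}/\theta_s)B_t$ for $t\ne s$. As observed there, this parametrization requires $\theta_s$ to stay away from zero. We consider
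$$\mathcal D_s=\sum_{t\in V}\|\hat f_{st}-f_{st}\|^2,\qquad \mathcal D_G=\frac1p\sum_{s<t}\|\hat\eta_{st}-\eta_{st}\|^2.$$
By Parseval's identity, $\mathcal D_s$ is the quantity bounded by (1). The second loss is meaningful for all values of the $\theta_s$.

## 3 Debiased Estimation of the Conditional Densities

Suppose that we have $3n$ independent samples, divided into three equal folds, and let $\mathbb P_n^{(i)}$ denote the average over fold $i$. The procedure takes as inputs $R$, $W$, a number $\beta_0\in(1/2,\beta]$, a level $\delta\in(0,1/2)$ and a cutoff $a>0$. It uses neither $d$ nor $\beta$. Write
$$\|\cdot\|_{\mathcal H}=\|\cdot\|_{(\beta_0)},\qquad L=\lceil\log(p/\delta)\rceil,\qquad \mu=\sqrt{L/n}.$$
The tuning constants $A_1,A_2,A_3$ are chosen sufficiently large, in this order, depending only on $\beta_0,R,W$.

**Optimization objective:** Fix $s$. Let $g=(g_t)_{t\in V}$, where $g_s$ is univariate and the other components are bivariate, and put
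$$H_g(x)=g_s(x_s)+\sum_{t\ne s}g_t(x_s,x_t).$$
Let $\mathcal C$ consist of those $g$ whose expansions involve only $\phi_1,\dots,\phi_n$ and for which $\sum_t\|g_t\|_{\mathcal H}\le WR^2$. For each sample $X$, form $X'$ by replacing $X_s$ with an independent uniform variable. Define
$$v_g=C_s(X_s)+H_g(X)-C_s(X'_s)-H_g(X'),\qquad \ell_g=\log(1+e^{-v_g}).$$
We solve, to within $1/n$ in objective value, the convex problem
$$\min_{g\in\mathcal C}\ \mathbb P_n^{(1)}\ell_g+A_1\mathcal R(g),\qquad \mathcal R(g)=\frac1{\sqrt n}\sum_{t\in V}\|g_t\|_{\mathcal H}+\mu\sum_{t\ne s}\|g_t\|.\tag{3}$$
Denote the solution by $\hat g=(\hat g_{st})_{t\in V}$, and put $\hat H_s=H_{\hat g}$.

**One-step correction:** For $S=\{s\}$ or $S=\{s,t\}$, let $q_S$ be the conditional density of $X_S$ given the other variables, and let $C_S(x)=\sum_{u\in S}C_u(x_u)$. We estimate $q_S$ by
$$\hat q_s\propto\exp\{C_s+\hat H_s\},\qquad \hat q_{st}\propto\exp\{C_s+C_t+\hat H_s+\hat H_t-\hat g_{ts}(x_t,x_s)\},$$
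normalized in $x_S$. For a function $F$ on $[0,1]^p$ with $\int F\,dx_S=0$, define
$$\Lambda_S(F)=\mathbb E\int F(\log q_S-C_S)\,dx_S,\qquad \hat\Lambda_S^{(i)}(F)=\mathbb P_n^{(i)}\Big[\int F(\log\hat q_S-C_S)\,dx_S+\frac F{\hat q_S}\Big].\tag{4}$$

**Sufficient statistics:** Let $m_0=\lceil2R^2\rceil$ and $m=\lfloor n/L\rfloor$. For each $l\le m_0$, compute
$$T_l(x_{-s})=\operatorname{sign}\int\phi_l(x_s)\hat H_s(x)\,dx_s,\qquad y_k=\hat\Lambda_s^{(2)}\big(T_l\,\phi_k(x_s)\big)\quad(k\le m).$$
Partition $\{1,\dots,m\}$ by the blocks $I_0=[1,L]$ and $I_j=(2^{j-1}L,2^jL]$, $j\ge1$. Apply block soft thresholding,
$$y_{I_j}\mapsto\big(1-\lambda_j/\|y_{I_j}\|_2\big)_+\,y_{I_j},\qquad \lambda_j=A_22^{j/2}\mu,$$
and let $\hat G_l$ be the function with the resulting coefficients.

Select the $\hat G_l$ of largest norm. Scale it to unit norm, project it in $L^2$ onto $\{f:\int f=0,\ \|f\|_{\mathcal H}\le R\}$, and scale it to unit norm again. The result is $\hat B_s$. If the selected function is zero, or the projection has norm below $1/2$, use $\hat B_s=\phi_1$ instead. In all cases $\|\hat B_s\|=1$ and $\|\hat B_s\|_{\mathcal H}\le2R$.

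**Weights:** Put $\hat p_t(y)=\mathbb P_n^{(2)}\hat q_t(y,X_{-t})$ and $\hat h_{st}(y)=\int\hat B_s(x)\hat g_{st}(x,y)\,dx$. For $t\ne s$, compute
$$\tilde\theta_{st}=\hat\Lambda_{st}^{(3)}(\hat B_s\otimes\hat B_t),\qquad \tilde w_{st}=\hat\Lambda_{st}^{(3)}\big(\hat B_s\otimes(\hat p_t-1)\big)+\mathbb P_n^{(3)}\hat h_{st}(X_t)-\langle\hat h_{st},\hat p_t\rangle.$$
The second quantity estimates the contribution of $t$ to the mean of $E_s$. Soft threshold both at $A_3\mu$ to obtain $\hat\theta_{st}$ and $\hat w_{st}$, and set
$$\hat\theta_s=\hat\Lambda_s^{(3)}(\hat B_s)-\sum_{t\ne s}\hat w_{st}.$$
The estimates $\hat\eta_{st}$ and $\hat f_{st}$ are obtained by substitution, except that $\hat f_{st}=0$ for $t\ne s$ if $|\hat\theta_s|<a/2$.

**Computation:** There are $p$ convex programs, each with at most $pn^2$ variables. The remaining steps use averages, ellipsoid projections and integrals in one or two variables. Taking these low-dimensional integrals as primitive operations, the running time is polynomial in $n$ and $p$.

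## 4 Statistical Properties

In the upper bounds, $\lesssim$ hides constants depending only on $\beta_0,R,W$, and also on $a$ in bounds for $\mathcal D_s$. We first give a bound for each individual model and then derive uniform rates. All proofs are in the Appendix.

**Theorem 1.** *Suppose that Assumption 1 holds and $d^2L\le n$. With probability at least $1-\delta$, the following hold for all $s\in V$.*

*(a) The sufficient statistic satisfies*
$$\sigma_s^2\min_\pm\|\hat B_s\pm B_s\|^2\lesssim\sigma_s^{2-2\gamma}n^{-\gamma}+\frac{dL}n.$$

*(b) For $t\ne s$ we have $\big||\hat\theta_{st}|-|\theta_{st}|\big|\lesssim\sqrt{dL/n}$, and $\hat\theta_{st}=0$ if $t\notin N(s)$.*

*(c) If $\theta_s\ge a$, then*
$$\mathcal D_s\lesssim(n\sigma_s^2)^{-\gamma}+\sum_{t\in N(s)}\theta_{st}^2\,(n\sigma_t^2)^{-\gamma}+\frac{d^2L}n.$$

**Corollary 2.** *On the same event, every node with $\theta_s\ge a$ satisfies*
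$$\mathcal D_s\lesssim\Big(\frac dn\Big)^{\frac{2\beta}{2\beta+1}}+\frac{d^2L}{n}.$$
*If also $\sigma_t\ge a$ for all $t\in N(s)\cup\{s\}$, then $\mathcal D_s\lesssim n^{-\frac{2\beta}{2\beta+1}}+d^2L/n$.*

The next bound requires no lower bound on any $\theta_s$ or $\sigma_s$.

**Corollary 3.** *On the same event, $\mathcal D_G\lesssim n^{-\frac{2\beta}{2\beta+1}}+dL/n$.*

All three rates in the corollaries are optimal.

**Theorem 4.** *Let $C_t=0$ for all $t$, $R\ge2$, $p\ge d^3$ and $W\ge W_0$, where $W_0$ is an absolute constant. There is $c=c(\beta)>0$ with the following property. For any node $s$ and any estimator based on $n$ samples, each inequality below holds with probability at least $1/4$ under some model satisfying Assumption 1.*

*(a) $\mathcal D_s\ge c\min\{1,(d/n)^\gamma+d^2\log p/n\}$, for a model with all $\theta_t\ge1/2$.*

*(b) $\mathcal D_s\ge c\min\{1,n^{-\gamma}+d^2\log p/n\}$, for a model with all $\theta_t,\sigma_t\ge1/2$.*

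*(c) $\mathcal D_G\ge c\,(n^{-\gamma}+d\log p/n)$, provided that $d^2\log p\le n$.*

The zero estimator has $\mathcal D_s\lesssim1$ when $\theta_s\geq a$, which covers the range $d^2L>n$. Thus, for $a\le 1/2$ and $p\ge d^3$, the minimax rate for $\mathcal D_s$ is determined at every sample size.

**Comparison with the earlier rate:** Take $\beta=2$ and $\delta=p^{-2}$.

| | Squared error $\mathcal D_s$ | Tends to zero when |
|---|---|---|
| [1], local, under restricted strong convexity | $d^{13/5}(\log p/n)^{4/5}$ | $n\gg d^{13/4}\log p$ |
| Corollary 2 | $(d/n)^{4/5}+d^2\log p/n$ | $n\gg d^2\log p$ |
| Corollary 2, field strengths bounded below | $n^{-4/5}+d^2\log p/n$ | $n\gg d^2\log p$ |

**Discussion of Assumption 1:** We assume bounded log base measures and impose smoothness at every node. For bounded $d$, the width condition only bounds the individual weights. In that case we remove the curvature condition, the gradient condition and the locality restriction of [1], and $\log p$ no longer multiplies the nonparametric term.

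For growing $d$, the two sets of assumptions are not nested, since [1] allows unbounded width when its curvature condition holds. A width bound would also tighten the argument of [1], so it accounts for part of the gain in $d$. Without a curvature assumption, however, the width condition cannot be dropped.

**Proposition 5.** *For $R$ large enough in terms of $\beta$, and any $d<p$, there are two models (2) of degree $d$ with the following properties. All weights lie in $\{0,1\}$, $C_t=0$ and $\|B_t\|_{(\beta)}\le R$. Their functions $f_{ss}$ are at distance at least $c$, and their $n$-sample laws are within $Kne^{-cd}$ in total variation. Here $c,K>0$ are absolute constants.*

In particular, the constants in Corollary 2 must in general grow exponentially with $W$. We have not optimized them.

## 5 Conclusion

For Expxorcist models of bounded width with $p\geq d^3$, a convex fit followed by explicit corrections attains the minimax rate and adapts to the degree and the smoothness. Our results leave open the exact logarithmic factors when $p<d^3$, and the optimal rate for well-conditioned models of unbounded width.

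# Appendix

## A Upper Bounds

Write $\|F\|_P^2=\mathbb EF(X)^2$. Expectations involving estimated functions are conditional on the folds used to construct them.

By Assumption 1 and the constraints in Section 3, the functions $B_s$, $E_s$, $\hat B_s$, $\hat g_{st}$, $\hat H_s$, $\hat p_t$, $\log q_S$ and $\log\hat q_S$ are uniformly bounded. In particular, replacing one or two coordinates of $X$ by independent uniform variables changes the mean of a nonnegative function by at most a constant factor. We use this fact without further comment.

We also use Talagrand's inequality [21, Chapter 12]. Suppose that a separable class of functions satisfies $\mathbb EF^2\le v^2$ and $\|F\|_\infty\le M$, and let $Z=\sup_F|\mathbb P_nF-\mathbb EF|$. Then, with probability at least $1-e^{-u}$,
$$Z\lesssim\mathbb EZ+v\sqrt{u/n}+Mu/n.\tag{5}$$
"With high probability" refers to an application of (5) with $u=K_0L$, or with $u=K_0L+j$ for block $I_j$. The failure probabilities below sum to at most $Km_0p^2e^{-K_0L}$ for an absolute constant $K$. We fix $K_0=K_0(R)$ so that this is at most $\delta$.

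### A.1 Curvature and field strength

**Lemma 6.** *(i) For $b\in\mathbb R$ and $h_t\in L^2[0,1]$ with $\int h_t=0$,*
$$\sum_t\|h_t\|^2\lesssim\mathbb E\Big(b+\sum_th_t(X_t)\Big)^2.$$
*(ii) For every $s$, we have $\sum_{t\ne s}\theta_{st}^2\lesssim\sigma_s^2$ and $\|\Theta_s\|_1\lesssim\sqrt d\,\sigma_s$.*

*Proof.* (i) Put $Y_t=h_t(X_t)/q_t(X)$ and $Y=\sum_tY_t$. For square integrable $F$,
$$\mathbb E[Y_tF(X)]=\mathbb E\int h_t(y)F(y,X_{-t})\,dy.\tag{6}$$
This vanishes if $F$ does not depend on $x_t$. Therefore
$$\mathbb E\Big[Y\Big(b+\sum_th_t(X_t)\Big)\Big]=\sum_t\|h_t\|^2.$$

For $u\ne t$, let $Y_u^t$ be $Y_u$ with $X_t$ replaced by zero. This replacement changes $\log q_u$ by $O(|\theta_{tu}|)$. By (6),
$$|\mathbb EY_tY_u|=|\mathbb EY_t(Y_u-Y_u^t)|\lesssim|\theta_{tu}|\,\|h_t\|\,\|h_u\|.$$
Also $\mathbb EY_t^2\lesssim\|h_t\|^2$. Using $2xy\le x^2+y^2$ and the width bound, we get
$$\mathbb EY^2\lesssim\sum_t\|h_t\|^2.\tag{7}$$
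Cauchy–Schwarz now proves (i).

(ii) Take $h_s=0$ and $h_t=\theta_{st}B_t$ for $t\ne s$, and let $v^2=\sum_{t\ne s}\theta_{st}^2$. Since $\theta_{st}^2=\mathbb E[Y_tE_s]\lesssim|\theta_{st}|\sigma_s$, we have $\|h_t\|_\infty\lesssim\sigma_s$. If $\sigma_s=0$, all weights at $s$ vanish. Otherwise put
$$\tau=4\max\{\sigma_s,\max_t\|h_t\|_\infty\}\lesssim\sigma_s,$$
and let $\chi$ clip its argument to $[-\tau,\tau]$.

As a function of $y$, the field $E_s(y,X_{-t})$ is $h_t(y)$ plus a constant. Since $\chi$ is nondecreasing and $\int h_t=0$,
$$\int h_t(y)\,\chi\big(E_s(y,X_{-t})\big)\,dy\ge0.$$
On the event $|E_s(X)|\le\tau/2$, no clipping occurs and this integral equals $\theta_{st}^2$. That event has probability at least $1/2$ by Markov's inequality. Hence (6) and (7) give
$$v^2/2\le\mathbb E[Y\chi(E_s)]\lesssim\tau v,$$
so $v\lesssim\sigma_s$. Finally, $\sum_t|\theta_{st}|\le\sqrt d\,v$ and $\theta_s\lesssim\sigma_s+\sum_t|\theta_{st}|$. $\square$

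Suppose that each component of $\Delta=(\Delta_t)_{t\in V}$ integrates to zero in each argument. Applying (i) for each fixed $x_s$ and then integrating gives
$$\sum_{t\ne s}\|\Delta_t\|^2\lesssim\|H_\Delta\|_P^2.\tag{8}$$

### A.2 The convex fit

**Lemma 7.** *With high probability, $r_s:=\|\hat H_s-H_s\|_P$ satisfies $r_s^2\lesssim\|\Theta_s\|_1/\sqrt n+d\mu^2$.*

*Proof.* Let $g^*$ have components $g_s^*=\theta_sB_s$ and $g_t^*=\eta_{st}$, and put $\mathcal E(g)=\mathbb E(\ell_g-\ell_{g^*})$. Until the last line of the proof, implied constants do not depend on $A_1$ or on the constant $K_1$ introduced below.

**(a) Population loss.** Given $X_{-s}$, write $q$ for the conditional density of $X_s$. Then $e^{v_{g^*}}=q(X_s)/q(X_s')$. The linear term in the Taylor expansion of $\ell_g-\ell_{g^*}$ has conditional mean
$$-\iint\frac{q(x)q(x')}{q(x)+q(x')}\,(v_g-v_{g^*})\,dx\,dx'=0,$$
because $v_g-v_{g^*}$ is antisymmetric in $(x,x')$. The second derivative of the logistic loss is bounded above and below on bounded sets. Since $H_g-H_s$ integrates to zero in $x_s$, it follows that
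$$\mathcal E(g)\asymp\mathbb E(v_g-v_{g^*})^2\asymp\|H_g-H_s\|_P^2\qquad(g\in\mathcal C).\tag{9}$$

Let $\bar g$ be the truncation of $g^*$ to indices at most $n$. Since $R\geq1$, we have $\sum_t\|\bar g_t\|_{\mathcal H}\le R^2\|\Theta_s\|_1$, so $\bar g\in\mathcal C$. Moreover $\|\bar g_t-g_t^*\|\le n^{-1/2}\|g_t^*\|_{\mathcal H}$, so $\mathcal E(\bar g)\lesssim1/n$. Define
$$\rho=K_1\big(\|\Theta_s\|_1/\sqrt n+d\mu^2\big),\qquad \mathcal K=\{g\in\mathcal C:\mathcal E(g)+A_1\mathcal R(g-\bar g)\le\rho\}.$$
For large $K_1$ we have $\mathcal E(\bar g)+1/n\le\rho/4$. By (9), $\|H_{g-\bar g}\|_P^2\lesssim\rho$ on $\mathcal K$.

**(b) Empirical process.** With independent Rademacher signs $\varepsilon_i$, let
$$\xi_t(h)=\frac1n\sum_i\varepsilon_i\big\{h(X_s^{(i)},X_t^{(i)})-h(X_s'^{(i)},X_t^{(i)})\big\},$$
where the second argument is omitted when $t=s$. Cauchy–Schwarz on the coefficients, together with $\sum_kk^{-2\beta_0}<\infty$, gives
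$$\mathbb E\sup_{\|h\|_{\mathcal H}\le1}|\xi_t(h)|\lesssim n^{-1/2}\qquad(t\in V).$$

For $t\ne s$, let $Z_t$ be the supremum of $|\xi_t(h)|$ over
$$(n^{-1/2}+\mu^2)\|h\|_{\mathcal H}+\mu\|h\|\le1.$$
Apply (5) with $\mathbb EZ_t\lesssim1$, $v\lesssim1/\mu$ and $M\lesssim1/\mu^2$. For every $u>0$, it gives $Z_t\lesssim1+u/L$ with probability at least $1-e^{-u}$. Since $L\ge\log p$, we obtain $\mathbb E\max_{t\neq s}Z_t\lesssim1$.

Let $Z=\sup_{g\in\mathcal K}|(\mathbb P_n^{(1)}-\mathbb E)(\ell_g-\ell_{\bar g})|$. The loss is 1-Lipschitz in $v_g$, so symmetrization and contraction [21, Chapter 11] give
$$\mathbb EZ\le4\,\mathbb E\sup_{g\in\mathcal K}\sum_t|\xi_t(g_t-\bar g_t)|\lesssim\rho/A_1+\mu^2.$$
Here we used $\sum_t\|g_t-\bar g_t\|_{\mathcal H}\le2WR^2$. Applying (5) with $v^2\lesssim\rho$ and $M\lesssim1$ shows that, with high probability,
$$Z\lesssim\rho/A_1+\mu\sqrt\rho+\mu^2.$$
Thus $Z\le\rho/4$ when $A_1$ and $K_1$ are large.

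**(c) Localization.** Suppose that $\hat g\notin\mathcal K$. The segment from $\bar g$ to $\hat g$ then contains a point $g=\bar g+\Delta$ with $\mathcal E(g)+A_1\mathcal R(\Delta)=\rho$. By convexity, the objective (3) at $g$ exceeds its value at $\bar g$ by at most $1/n$. Hence
$$\rho\le\mathcal E(\bar g)+\frac1n+Z+A_1\{\mathcal R(\bar g)+\mathcal R(\Delta)-\mathcal R(\bar g+\Delta)\}.$$
By the triangle inequality and (8), the expression in braces is at most
$$\frac{2R^2\|\Theta_s\|_1}{\sqrt n}+2\mu\sum_{t\in N(s)}\|\Delta_t\|\lesssim\frac{\|\Theta_s\|_1}{\sqrt n}+\mu\sqrt{d\rho}\lesssim\frac{\rho}{\sqrt{K_1}}.$$
Taking $K_1$ large in terms of $A_1$ gives a contradiction. Therefore $\mathcal E(\hat g)\le\rho$, and (9) completes the proof. $\square$

Combining Lemma 7 with Lemma 6(ii) and $d\mu\le1$, we get
$$r_s^2\lesssim n^{-1/2}+d\mu^2\lesssim\mu,\qquad r_s^2\lesssim\sigma_s\sqrt d\,\mu+d\mu^2.\tag{10}$$
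From now on we condition on a first fold for which (10) holds at every node.

### A.3 The one-step correction

**Lemma 8.** *Let $D=\log(q_S/\hat q_S)$ and $i\in\{2,3\}$. Suppose that $F$ is bounded, depends only on folds before $i$, and satisfies $\int F\,dx_S=0$. Then*
$$\mathbb E\hat\Lambda_S^{(i)}(F)-\Lambda_S(F)=\mathbb E\int F\,(e^D-1-D)\,dx_S,\qquad \mathbb E\int D^2\,dx_S\lesssim\sum_{u\in S}r_u^2.$$
*If $\|F\|_\infty\lesssim1$, then $|\hat\Lambda_S^{(i)}(F)-\Lambda_S(F)|\lesssim\mu$ with high probability.*

*Proof.* We have $\mathbb E[F/\hat q_S]=\mathbb E\int Fe^D\,dx_S$. Together with (4) and $\int F\,dx_S=0$, this gives the identity.

The true pair density is proportional to $\exp\{C_s+C_t+H_s+H_t-\eta_{ts}\}$, and (8) gives $\|\hat g_{ts}-\eta_{ts}\|\lesssim r_t$. For either size of $S$, the true and estimated exponents therefore differ by $O(\sum_{u\in S}r_u^2)$ in mean square. The same bound holds for their log normalizers, because $|\log\int e^h-\log\int e^{h'}|\lesssim\int|h-h'|$ for uniformly bounded $h,h'$. This proves the bound on $D$.

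Finally, $0\le e^D-1-D\lesssim D^2$. If $\|F\|_\infty\lesssim1$, the bias is thus $O(\mu)$ by (10). The summands in (4) are bounded, so the fluctuation is $O(\mu)$ by (5). $\square$

### A.4 Proof of Theorem 1

Write $e_s=\min_\pm\|\hat B_s\pm B_s\|$.

**Part (a).** Let $B_s=\sum_kb_k\phi_k$. Fix $l\le m_0$ and put $\tau_l=\mathbb E[T_lE_s]$. Then $|\tau_l|\le\sigma_s$ and $\Lambda_s(T_l\phi_k)=\tau_lb_k$.

We first bound the fluctuation of $y$. The norm $\|(y-\mathbb Ey)_{I_j}\|_2$ is the supremum of an empirical process indexed by the unit ball of $\operatorname{span}\{\phi_k:k\in I_j\}$. Its mean is $O(\sqrt{|I_j|/n})$, and (5) applies with $v\lesssim1$ and $M\lesssim\sqrt m\le1/\mu$. Taking $u=K_0L+j$ gives, with high probability,
$$\|(y-\mathbb Ey)_{I_j}\|_2\lesssim2^{j/2}\mu\qquad\text{for all }j.$$

By Lemma 8, the bias of $y_k$ is $\langle\psi,\phi_k\rangle$, where
$$\psi(x)=\mathbb E\big[T_l(X_{-s})\,(e^D-1-D)(x,X_{-s})\big].$$
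We have $\int|\psi|\lesssim r_s^2$ and $\|\psi\|_\infty\lesssim1$. Hence $|\langle\psi,\phi_k\rangle|\lesssim r_s^2$ and $\|\psi\|^2\lesssim r_s^2$. By (10), there are two cases.

- If $d\mu^2\le n^{-1/2}$, the bias on $I_j$ has norm $O(\sqrt{|I_j|/n})=O(2^{j/2}\mu)$.
- If $d\mu^2>n^{-1/2}$, the entire bias vector has squared norm $O(d\mu^2)$.

In both cases, for large $A_2$, we can write $y=(\tau_lb_k)_{k\le m}+z+z'$ with $\|z_{I_j}\|_2\le\lambda_j$ and $\|z'\|_2^2\lesssim d\mu^2$.

Soft thresholding at $\lambda_j$ is 1-Lipschitz, maps $z_{I_j}$ to zero, and moves each point by at most $\lambda_j$. The error on block $I_j$ is therefore at most
$$2\min\{\lambda_j,\|\tau_lb_{I_j}\|_2\}+\|z'_{I_j}\|_2.$$
The coefficients beyond $m$ contribute $O((m+1)^{-2\beta})=O(\mu^2)$ to the squared error. Writing $k_j=2^{j-1}L$, we obtain
$$\|\hat G_l-\tau_lB_s\|^2\lesssim d\mu^2+\sum_{j\ge1}\min\Big\{\frac{k_j}n,\ \sigma_s^2k_j^{-2\beta}\Big\}\lesssim d\mu^2+\sigma_s^{2-2\gamma}n^{-\gamma}.$$
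The last step sums two geometric series, split at $k_j=(n\sigma_s^2)^{1/(2\beta+1)}$. Choose $\epsilon\ge\sqrt d\,\mu$ with $\epsilon^2\asymp d\mu^2+\sigma_s^{2-2\gamma}n^{-\gamma}$ such that $\|\hat G_l-\tau_lB_s\|\le\epsilon$ for all $l\le m_0$.

It remains to show that the selected function carries enough signal. Since $\sum_{k>m_0}b_k^2\le R^2/m_0\le1/2$, some $l\le m_0$ has $|b_l|\ge(2m_0)^{-1/2}$. For this $l$, the function $J=\int\phi_l\hat H_s\,dx_s$ satisfies $\mathbb E|J-b_lE_s|\lesssim r_s$. As $T_l=\operatorname{sign}J$,
$$b_l\tau_l\ge|b_l|\sigma_s-2\,\mathbb E|J-b_lE_s|.$$
By (10), the selected index $\hat l$ thus satisfies
$$|\tau_{\hat l}|\ge\sigma_s-O(r_s)-2\epsilon\ge\sigma_s-O(\sqrt{\sigma_s\epsilon}+\epsilon).$$

If $\sigma_s/\epsilon$ exceeds a large constant, then $|\tau_{\hat l}|\ge\sigma_s/2>\epsilon$. In that case $\hat G_{\hat l}/\|\hat G_{\hat l}\|$ is within $4\epsilon/\sigma_s<1/2$ of one of $\pm B_s$. The projection does not increase this distance, and the final scaling at most doubles it. Otherwise $\sigma_se_s\le2\sigma_s\lesssim\epsilon$. In both cases $\sigma_se_s\lesssim\epsilon$, which proves (a).

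**Part (b).** Changing the sign of $B_s$, together with the signs of $\theta_s$ and all $\theta_{st}$, leaves the model and all the functions $f_{tu}$ and $\eta_{tu}$ unchanged. We may therefore assume that $\|\hat B_s-B_s\|=e_s$ for every $s$, allowing $\theta_s$ to be negative. Then
$$\omega_s:=\langle\hat B_s,B_s\rangle=1-e_s^2/2\in[0,1].$$

The only term of $\log q_{st}$ that involves both $x_s$ and $x_t$ is $\eta_{st}$. For $f,f'$ with integral zero, we therefore have
$$\Lambda_{st}(f\otimes f')=\theta_{st}\langle f,B_s\rangle\langle f',B_t\rangle.\tag{11}$$
Lemma 8 gives $\tilde\theta_{st}=\omega_s\omega_t\theta_{st}+O(\mu)$ with high probability. For large $A_3$, thresholding removes all non-edges, and
$$|\hat\theta_{st}-\theta_{st}|\lesssim\mu\,\mathbf 1\{t\in N(s)\}+|\theta_{st}|(e_s^2+e_t^2).\tag{12}$$

By Lemma 6(ii), $|\theta_{st}|\lesssim\min(\sigma_s,\sigma_t)$. It thus suffices to show that $\sigma_te_t^2\lesssim\sqrt d\,\mu$ for every $t$. This is immediate if $\sigma_t\le\sqrt d\,\mu$. Otherwise $\sigma_t\ge n^{-1/2}$, and part (a) with $\gamma>1/2$ gives
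$$\sigma_te_t^2\lesssim\sigma_t^{1-2\gamma}n^{-\gamma}+d\mu^2/\sigma_t\le n^{-1/2}+\sqrt d\,\mu.$$

**Part (c).** The marginal density of $X_t$ is $p_t(y)=\mathbb Eq_t(y,X_{-t})$. Jensen's inequality and Lemma 8 give $\|\mathbb E\hat p_t-p_t\|\lesssim r_t$. Applying (5) over the unit ball of $L^2$, with $v,M\lesssim1$ and $\mathbb EZ\lesssim n^{-1/2}$, gives $\|\hat p_t-\mathbb E\hat p_t\|\lesssim\mu$ with high probability.

Put $h_{st}=\omega_s\theta_{st}B_t$ and $w_{st}=\langle h_{st},p_t\rangle$. By (8), $\|\hat h_{st}-h_{st}\|\lesssim r_s$. By (11), Lemma 8 and (5), with high probability,
$$\begin{aligned}\tilde w_{st}&=\langle h_{st},\hat p_t\rangle+\langle\hat h_{st},p_t-\hat p_t\rangle+O(\mu)\\&=w_{st}+\langle h_{st}-\hat h_{st},\hat p_t-p_t\rangle+O(\mu).\end{aligned}$$
The remaining inner product is $O(r_s(r_t+\mu))=O(\mu)$ by (10). For large $A_3$, it follows that $|\hat w_{st}-w_{st}|\lesssim\mu\,\mathbf 1\{t\in N(s)\}$.

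Since $\Lambda_s(\hat B_s)=\omega_s\mathbb EE_s=\omega_s\theta_s+\sum_tw_{st}$, one more application of Lemma 8 gives
$$|\hat\theta_s-\theta_s|\lesssim d\mu+e_s^2.\tag{13}$$

Now suppose that $|\theta_s|\ge a$. We have $\|\hat f_{ss}-f_{ss}\|\lesssim|\hat\theta_s-\theta_s|+e_s$ and, for $t\ne s$,
$$\|\hat f_{st}-f_{st}\|\lesssim|\hat\theta_{st}-\theta_{st}|+|\theta_{st}|\big(e_t+|\hat\theta_s-\theta_s|\big).$$
The second inequality also holds when $|\hat\theta_s|<a/2$, because then $\hat f_{st}=0$ and $|\hat\theta_s-\theta_s|\ge a/2$. With (12) and (13), this yields
$$\mathcal D_s\lesssim e_s^2+\sum_{t\in N(s)}\theta_{st}^2e_t^2+d^2\mu^2.$$
Part (a) says that $e_t^2\lesssim(n\sigma_t^2)^{-\gamma}+d\mu^2/\sigma_t^2$. Lemma 6(ii) gives
$$\sigma_s^2\gtrsim1/d,\qquad \sigma_t^2\gtrsim\theta_{st}^2.\tag{14}$$
The terms involving $d\mu^2/\sigma_t^2$ therefore contribute $O(d^2\mu^2)$ in total, which proves (c). $\square$

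### A.5 Proofs of Corollaries 2 and 3

By (14), $(n\sigma_s^2)^{-\gamma}\lesssim(d/n)^\gamma$. By (14), Hölder's inequality and the width bound,
$$\sum_{t\in N(s)}\theta_{st}^2\sigma_t^{-2\gamma}\lesssim\sum_{t\in N(s)}|\theta_{st}|^{2-2\gamma}\lesssim d^{2\gamma-1}\le d^\gamma.$$
This proves the first claim of Corollary 2. The second follows from Theorem 1(c) and $\sum_t\theta_{st}^2\le W^2$.

For Corollary 3, inequality (12) gives
$$\|\hat\eta_{st}-\eta_{st}\|\lesssim\mu\,\mathbf 1\{t\in N(s)\}+|\theta_{st}|(e_s+e_t).$$
Square and sum over pairs. Lemma 6(ii), Theorem 1(a) and $\sigma_s\lesssim1$ then give
$$p\,\mathcal D_G\lesssim pd\mu^2+\sum_s\sigma_s^2e_s^2\lesssim p\,(d\mu^2+n^{-\gamma}).\qquad\square$$

## B Lower Bounds

### B.1 Proof of Theorem 4

It suffices to prove a lower bound for each summand separately. Here implied constants depend only on $\beta$, and $c_0=c_0(\beta)>0$ is sufficiently small. All models below have width at most an absolute constant.

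Let $\pi$ be the density proportional to $e^{\phi_1}$. Put $\nu=\int\phi_1\pi>0$ and $\zeta_t=\phi_1(x_t)-\nu$. We use Hoeffding's lemma in the following form: a centered variable whose range has length at most $2\sqrt2$ has moment generating function at most $e^{u^2}$ at $u$.

**The nonparametric terms.** Suppose that $dP_i/dQ\propto e^{h_i}$ with $|h_i|\le M$ for $i=1,2$. Taylor expansion of the log normalizer along the segment from $h_1$ to $h_2$ gives
$$\mathrm{KL}(P_1\|P_2)\le\tfrac12e^{2M}\,\mathbb E_Q(h_1-h_2)^2.\tag{15}$$

For $k\ge1$, set $m=\lceil(n/k)^{1/(2\beta+1)}\rceil$ and $\epsilon^2=c_0m^{-2\beta-1}$, and define
$$B_\omega=\sqrt{1-m\epsilon^2}\,\phi_1+\epsilon\sum_{j=1}^m\omega_j\phi_{m+j},\qquad\omega\in\{\pm1\}^m.$$
Then $\|B_\omega\|=1$, $\|B_\omega\|_{(\beta)}\le2$, $n\epsilon^2/k\le c_0$ and $m\epsilon^2\asymp c_0\min\{1,(k/n)^\gamma\}$.

Consider a family of models indexed by signs, in which changing one sign costs $O(\epsilon^2/k)$ in single-sample divergence. By Pinsker's inequality, adjacent $n$-sample laws are within $1/5$ in total variation. Assouad's lemma [22, Theorem 2.12] then says that any estimator of the signs has an expected error fraction of at least $2/5$ under some member of the family. Under that member, at least one fifth of the signs are wrong with probability at least $1/4$.

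We apply this to three families, estimating each sign by the sign of the corresponding estimated coefficient.

For (a), take $B_s=B_\omega$ and $\theta_s=1/2$. At all other nodes take $B_t=\phi_1$ and $\theta_t=1$. Join $s$ to $d$ nodes with weights $-1/(2d\nu)$, so that
$$E_s=-\frac1{2d\nu}\sum_{t\in N(s)}\zeta_t.$$
Let $Q$ be the product law with $X_s$ uniform and the other coordinates distributed as $\pi$. The model has density proportional to $e^{B_\omega E_s}$ with respect to $Q$. This exponent is bounded and $\mathbb E_QE_s^2\lesssim1/d$, so (15) verifies the divergence condition with $k=d$. Each wrong sign contributes at least $\epsilon^2/4$ to $\mathcal D_s$, which gives the term $\min\{1,(d/n)^\gamma\}$.

For (b), use the same functions with no edges and all $\theta_t=1$. Then all $\sigma_t=1$, and (15), applied to coordinate $s$, verifies the condition with $k=1$.

For (c), take all $\theta_t=0$ and $\lfloor p/2\rfloor$ disjoint edges with potentials $B_\omega\otimes\phi_1$, using a separate sign vector for each edge. The pairs are independent, so (15) again applies with $k=1$. The resulting bound is $\mathcal D_G\gtrsim m\epsilon^2$.

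**The term $d^2\log p/n$ in (a) and (b).** Put $\vartheta=-c_0\min\{1/d,\sqrt{\log p/n}\}$ and $\Psi(u)=\log\int e^{u(\phi_1-\nu)}\pi$, so that $0\le\Psi(u)\le u^2$. For each $d$-element set $S\subseteq V\setminus\{s\}$, define
$$P_S\propto\exp\Big\{\sum_t\phi_1(x_t)+\vartheta\zeta_s\sum_{t\in S}\zeta_t\Big\},\qquad P_0\propto\exp\Big\{\sum_t\phi_1(x_t)+d\,\Psi(\vartheta\zeta_s)\Big\}.$$
The extra term in $P_0$ gives $X_s$ the same marginal law under all these models.

Under $P_S$, we have $f_{ss}=(1+d|\vartheta|\nu)\phi_1$. Under $P_0$, we have $f_{ss}=\phi_1+h$, where $h$ is $d\,\Psi(\vartheta(\phi_1-\nu))$ minus its integral. Since $\Psi(0)=\Psi'(0)=0$, the periodic function $h$ and its first $\lceil\beta\rceil$ derivatives are $O(d\vartheta^2)$. Thus $\|h\|_{(\beta)}\lesssim d\vartheta^2$. For small $c_0$, all these models satisfy Assumption 1 with $R=2$ and have $\theta_t,\sigma_t\ge1/2$ for every $t$. The two values of $f_{ss}$ are at distance at least $d|\vartheta|\nu/2$.

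The likelihood ratio is
$$\frac{dP_S}{dP_0}=\prod_{t\in S}\exp\{\vartheta\zeta_s\zeta_t-\Psi(\vartheta\zeta_s)\}.$$
Conditioning on $X_s$ shows that, for an absolute constant $K$,
$$\mathbb E_0\Big[\frac{dP_S}{dP_0}\frac{dP_{S'}}{dP_0}\Big]=\mathbb E_0\,e^{|S\cap S'|\{\Psi(2\vartheta\zeta_s)-2\Psi(\vartheta\zeta_s)\}}\le e^{K\vartheta^2|S\cap S'|}.$$

Let $\bar P$ be the uniform mixture of the $P_S^{\otimes n}$. For independent uniform $S$ and $S'$, the overlap is hypergeometric. Its moment generating function is at most that of a binomial with parameters $d$ and $d/(p-1)$ [23, Theorem 4]. Using $n\vartheta^2\le c_0^2\log p$ and $d^2\le p^{2/3}$, we get
$$1+\chi^2(\bar P\|P_0^{\otimes n})\le\exp\Big\{\frac{d^2}{p-1}\big(p^{Kc_0^2}-1\big)\Big\}\le\exp\big\{2p^{-1/3}(p^{Kc_0^2}-1)\big\}\le2$$
for small $c_0$, uniformly in $p\ge2$. The total variation distance is then at most $1/2$, so every test errs with probability at least $1/4$ under $P_0$ or under some $P_S$. The test that picks the value of $f_{ss}$ nearer to $\hat f_{ss}$ errs only if $\mathcal D_s\ge(d\vartheta\nu/4)^2$. This is the required bound.

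**The term $d\log p/n$ in (c).** We may assume that $p$ exceeds a large absolute constant, since otherwise this term is $O(n^{-\gamma})$. Let $v=\lfloor p/(2d)\rfloor\ge p^{2/3}/4$. Form $d$ left groups and $d$ right groups of $v$ nodes each, and put a perfect matching between every left group and every right group. Each resulting graph has maximum degree $d$ and $M=d^2v\asymp pd$ edges.

There are $(v!)^{d^2}\ge(v/e)^M$ such graphs. At most $2^Mv^{M/2}$ of them share at least $M/2$ edges with a given one: choose the shared edges, and then the right endpoints of the others. These form a fraction at most $\alpha=(2e/\sqrt v)^M$ of the family, and $\log(1/\alpha)\ge(M\log p)/4$ for large $p$.

Let $P_G$ have $\theta_t=0$ and $B_t=\phi_1$ at every node, with edge weights $\vartheta=c_0\sqrt{\log p/n}\le c_0/d$. Let $Q$ be the uniform law and $A$ the biadjacency matrix of $G$. Let $z,z'$ collect the values $\phi_1(X_t)$ on the two sides. The normalizer of $P_G$ is at least one by Jensen's inequality, so
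$$\mathrm{KL}(P_G\|Q)\le\log\mathbb E_Q\Big(\frac{dP_G}{dQ}\Big)^2\le\log\mathbb E_Q\,e^{2\vartheta z^\top Az'}.$$
By Hoeffding's lemma, the last expectation does not decrease if we replace $z$, and then $z'$, by vectors of independent $N(0,2)$ variables. Since $\|A\|_{\rm op}\le d$ and $\|A\|_F^2=M$,
$$\mathrm{KL}(P_G\|Q)\le-\tfrac12\log\det(I-16\vartheta^2A^\top A)\le16\vartheta^2M.$$

Draw $G$ uniformly from the family. Its mutual information with the sample is at most $16n\vartheta^2M$. Fano's inequality for approximate recovery [24] bounds the probability that an estimated graph in the family shares at least $M/2$ edges with $G$ by
$$\frac{16n\vartheta^2M+\log2}{\log(1/\alpha)}\le\frac12.$$
Apply this to the graph whose potentials are nearest to $(\hat\eta_{st})$. If it shares fewer than $M/2$ edges with $G$, the triangle inequality gives $\mathcal D_G\ge\vartheta^2M/(4p)\gtrsim c_0^2\,d\log p/n$. $\square$

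### B.2 Proof of Proposition 5

Fix nonzero smooth periodic functions $u,v$ with disjoint supports such that
$$\int u=\int v=0,\qquad \|u\|^2+\|v\|^2=1,\qquad \|v\|_\infty<\min\{1,\max u\}.$$
Take a star with center $s$ and $d$ leaves, with all node and edge weights equal to one. Let $B_t=\phi_1$ for $t\ne s$, and let $B_s=u\pm v$ in the two models. Their functions $f_{ss}$ are at distance $2\|v\|$.

The marginal density of $X_s$ is proportional to $e^{B_s}\Phi(B_s)^d$, where $\Phi(z)=\int e^{(1+z)\phi_1}$ is strictly increasing for $z>-1$. Fix $z_1$ with $\|v\|_\infty<z_1<\max u$. On the support of $v$, we have $\Phi(B_s)\le\Phi(\|v\|_\infty)$. On the set $\{u\ge z_1\}$, which has positive measure, we have $\Phi(B_s)\ge\Phi(z_1)$. Both models therefore give the event $X_s\in\operatorname{supp}v$ probability at most $Ke^{-cd}$.

Conditionally on the complement of this event, the two laws coincide. Their $n$-sample laws are thus within $Kne^{-cd}$ in total variation. $\square$
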